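\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Load-Balanced Coverage of Polygonal Environments by Connected Territories: Tight Bounds on the Price of Confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partition-based coverage gives each agent an equal workload and a territory that it never has to leave. In a non-convex environment these requirements can conflict with low service cost, since the cheapest balanced assignment may have disconnected cells and crossing routes. This paper determines the worst-case loss up to universal constants. Consider $N\ge2$ freely placed point agents in a polygon with any number of holes, with a workload density between two arbitrary positive bounds. The cost is the $L^s$ mean of the travel distance, $1\le s\le\infty$. It is proved that there are connected polygonal territories, balanced within a given relative tolerance $\epsilon\in[0,1/2]$, whose cost under travel inside the territories is at most $C\min\{s,\log N,\log(1/\epsilon)\}$ times the optimum over all exactly balanced assignments with unrestricted travel. The constant $C$ depends on neither the environment nor the density. A matching lower bound holds already for simple polygons with uniform density. In particular, with exact balance, confinement costs a constant factor for the quadratic index and a factor $\Theta(\log N)$ in the worst case for the longest trip. The construction is centralized.
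\end{abstract}

Keywords: coverage control, load balancing, non-convex environment, connected partition, non-crossing partition

\section{Introduction}

A team of mobile agents often serves a region by dividing it. Each agent waits in its own subregion and travels to the events that occur there~\cite{cor04}. Equal workloads keep every agent from being overloaded, and agents that stay in their own subregions cannot obstruct one another. A designer would like both properties at a service cost close to the best possible.

In a convex region with quadratic cost there is no conflict. Optimal balanced assignments are power diagrams~\cite{aur98}, whose cells are convex and contain their centroids, and distributed laws for balanced partitions are available~\cite{cort10,pav11}. For linear cost the optimal cells are additively weighted Voronoi cells~\cite{car13}, which, apart from ties, contain the shortest paths to their sites. Constant-factor convex partitions for the average distance to fixed facilities are studied in~\cite{aro09}. With obstacles and a superlinear cost, however, the cells of a balanced diagram can be disconnected. This difficulty has been noted in robotics~\cite{pal19} and in districting~\cite{coh18}.

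Zhai and Fan~\cite{zf22} keep the subregions of a non-convex annulus connected by cutting it with rotating bars. Their bars equalize the workloads, and a circular search approaches the best sectorial configuration. Other geometries are treated in~\cite{zhai26,feng26,guo26}. The optimality in~\cite{zf22} is relative to sectorial partitions, and the best of these can be far from the best balanced assignment (Section~\ref{sec:ann}). Global guarantees are known for related problems. Sadeghi, Asghar and Smith~\cite{sad20} obtain a constant factor in non-convex environments for subadditive costs, without a workload constraint. Hettle et al.~\cite{het21} construct contiguous balanced districts on grid graphs, with compactness measured by cut size. For points in the unobstructed plane, Abu-Affash et al.~\cite{abu14} turn any perfect matching into a non-crossing one while lengthening the longest edge by a constant factor. A price of connectivity for allocating indivisible goods is studied in~\cite{bei24}.

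These results leave open whether equal workloads, connected territories and near-optimal cost are compatible in a general planar environment. This paper answers the question for polygonal environments. Its contributions are as follows.
\begin{enumerate}
\item Every exactly balanced assignment is converted, with relocation of the agents, into a partition with connected territories and workload tolerance $\epsilon\in[0,1/2]$. The $L^s$ cost, now measured inside the territories, grows by a factor $O(\min\{s,\log N,\log(1/\epsilon)\})$. The constant does not depend on the number of holes, the widths of passages or the bounds on the density.
\item This factor is shown to be necessary in the worst case, up to a universal constant, for every $N\ge2$, $s\in[1,\infty]$ and $\epsilon\in[0,1/2]$.
\item For the quadratic index, exact balance and confinement are therefore achieved together within a universal constant of the unrestricted balanced optimum.
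\end{enumerate}

The construction sweeps the environment with a rotating bar as in~\cite{zf22}, but the pivot moves along a forest and a separate phase is chosen at each of many hubs. The forest is built from the shortcut partitions of Chang et al.~\cite{cha24}. The central step is to pass fractions of a workload between hubs so that the territories do not cross and little workload travels far.

Section~\ref{sec:prob} defines the price of confinement. Section~\ref{sec:main} proves the upper bound. Section~\ref{sec:cas} proves the lower bound and compares the result with sectorial coverage. Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}

The environment $\Omega\subset\mathbb R^2$ is a bounded connected open set whose boundary consists of finitely many disjoint simple closed polygons. The density $\rho$ is measurable and satisfies $0<\underline\rho\le\rho\le\bar\rho<\infty$. No bound is placed on $\bar\rho/\underline\rho$. The workload, or mass, of a set $E$ is $\mu(E)=\int_E\rho(q)dq$. There are $N\ge2$ agents, and the unit is chosen so that $\mu(\Omega)=N$. For a connected open set $E$, let $d_E(p,q)$ be the infimum of the lengths of paths from $p$ to $q$ in $E$. Fix $s\in[1,\infty]$ and $\epsilon\in[0,1/2]$.

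\begin{defn}
A \emph{balanced assignment} consists of positions $p_1,\dots,p_N\in\Omega$ and nonnegative measures $\mu_1,\dots,\mu_N$ of mass one with $\sum_i\mu_i=\mu$. Its cost is
\[
J_s=\Big(\frac1N\sum_{i=1}^N\int_\Omega d_\Omega(p_i,q)^s\,d\mu_i(q)\Big)^{1/s}.
\]
The infimum of this cost is denoted by $J_s^*$.
\end{defn}

In an assignment, agents may share locations, serve scattered sets and cross each other's routes. Since $\rho$ is bounded, $J_s^*>0$.

\begin{defn}
A \emph{confined partition} consists of disjoint connected open polygonal sets $E_1,\dots,E_N\subset\Omega$, called territories, that cover $\Omega$ up to finitely many segments, together with positions $p_i\in E_i$. It has \emph{tolerance} $\epsilon$ if $|\mu(E_i)-1|\le\epsilon$ for all $i$. Its cost is
\[
J^c_s=\Big(\frac1N\sum_{i=1}^N\int_{E_i}d_{E_i}(p_i,q)^s\rho(q)\,dq\Big)^{1/s}.
\]
\end{defn}

For $s=\infty$, both costs are the essential supremum of the travel distance. The \emph{price of confinement} is
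\[
P(N,s,\epsilon)=\sup_{\Omega,\rho}\frac{\inf J^c_s}{J^*_s},
\]
where the infimum is over confined partitions with tolerance $\epsilon$. The goal is to show that $P(N,s,\epsilon)$ lies between two universal positive multiples of
\[
\Gamma=\min\{s,\ \log N,\ \log(1/\epsilon)\}.
\]
Logarithms have base two and $\log(1/0)=\infty$, so $\Gamma\ge1$. The letter $C$ denotes a universal constant that may change between occurrences, and $\|\cdot\|$ is the norm of $L^s(\mu)$.

\section{Main Results}\label{sec:main}

The upper bound has three parts. First, a non-crossing division of a sweep is realized by connected territories. Second, a balanced assignment is reduced to small transfers on a forest of hubs. Third, the sweep of that forest is divided at low cost.

Cut $\Omega$ by the lines of a square grid of pitch $\eta$ and by the lines supporting its sides. The resulting cells are convex and have diameter at most $2\eta$. Let $G$ be the connected planar graph in which two cells are adjacent if they share a side, and let $D$ be its graph distance. For points $p,q$ in cells $u,v$,
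\begin{equation}\label{mesh}
\eta D(u,v)\le2d_\Omega(p,q)+C_\Omega\eta,
\end{equation}
where $C_\Omega\ge1$ depends only on $\Omega$. Indeed, a shortest path in $\overline\Omega$ bends only at corners. After a small perturbation into $\Omega$, each of its segments crosses each supporting line at most once, and a segment of length $l$ crosses at most $2l/\eta+2$ grid lines.

Let $T$ be a subtree of $G$. Choose a pivot in the interior of each of its cells, and draw a spoke from the pivot to the midpoint of each side shared with a neighbor in $T$. A bar from the pivot to the boundary of the cell rotates counterclockwise. On reaching a spoke, it passes to the neighboring cell and continues from the matching spoke there. In this way it sweeps each cell of $T$ exactly once. Parametrized by swept workload, its motion is a circle of length $\mu(T)$, called the \emph{tour} of $T$. The two sides of any edge of $T$ occupy complementary arcs of the tour. Functions on the tour are identified with functions on the swept region.

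\begin{defn}
A \emph{non-crossing coloring} divides a tour into finitely many colored half-open arcs so that no four points in cyclic order have colors $i,j,i,j$ with $i\ne j$. The color classes are called \emph{blocks}.
\end{defn}

\begin{lemma}\label{lem_real}
Let the tours of a spanning forest of $G$ have non-crossing colorings, with $N$ blocks in total. Suppose that block $i$ has mass $m_i>0$ and is assigned to a cell $w_i$ of its tree. For a point $x$ of block $i$, let $X(x)$ be the tree distance from the cell of $x$ to $w_i$. Then there is a confined partition with $\mu(E_i)=m_i$ for all $i$ and
\[
N^{1/s}J^c_s\le13\eta\,\|X+1\|.
\]
\end{lemma}

\begin{proof}
The region $P_i$ swept by block $i$ is a finite union of wedges, each lying in one cell between consecutive spokes. Let $S_i$ be the smallest subtree containing the cells of these wedges. Replace $w_i$ by the nearest cell of $S_i$, which does not increase $X$.

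\emph{Connections between cells.} For each tree, place on a circle, in tour order, one point for every wedge and one for every passage of the bar between cells. The convex hulls of the wedge points of different colors are disjoint, because the coloring is non-crossing. Join the two passages across each tree edge by a chord. These chords are disjoint and cut the disc into convex regions, one for each cell. The hull of color $i$ meets the chord of an edge exactly when that edge belongs to $S_i$.

For each tree edge, mark short consecutive segments, called gates, around the midpoint of the common side. There is one gate for each hull that meets the chord, in the order along the chord. In both cells, give the thin triangle between the pivot and a gate the color of that gate. The cyclic order of colors around a pivot is now the order in which disjoint convex sets meet the boundary of a convex region. It is therefore non-crossing.

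\emph{Connections within a cell.} Recolor a small disc around the pivot as follows. If several colors occur on its boundary, one of them occupies a single arc, as in any non-crossing coloring. Give this color the part cut off by the chord of that arc. Regard the chord as having the color of an adjacent arc, and repeat on the remaining convex set. Each color receives a convex piece that adjoins all its wedges and gate triangles in the cell. Two points of that color in the cell can then be joined within the color by moving radially to this piece and across it. The path has length at most $6\eta$.

Let $E_i'$ be the interior of the union of the closed pieces of color $i$. It is connected. It is polygonal because each circular arc has the same color on both sides. Choose $p_i'\in E_i'$ in the interior of the cell $w_i$. A point of color $i$ in a cell at tree distance $k$ from $w_i$ is within distance $6\eta(k+1)$ of $p_i'$ in $E_i'$. Here $k\le\max X$, since every leaf of $S_i$ carries mass of block $i$. The recolored area can be made arbitrarily small.

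\emph{Exact workloads.} Call two colors adjacent if their original regions $P_i$ share a boundary segment in $\Omega$. This adjacency graph is connected. Choose a spanning tree of it. For its $k$-th edge choose a small square in $\Omega$ that one diagonal divides between the two regions concerned. Take these $N-1$ squares disjoint. In coordinates in which square $k$ is $|x|+|y|\le r$ and that diagonal is $y=0$, put
\[
\Phi_t(x,y)=\big(x,\ y+\tfrac14t_k(r-|x|-|y|)\big),\qquad t\in[-1,1]^{N-1}.
\]
Extended by the identity, $\Phi_t$ is a piecewise affine, $2$-Lipschitz homeomorphism of $\Omega$.

Deleting edge $k$ splits the colors into two groups. Let $B_k$ be the group containing the color in $y<0$. The quantity
\[
\sum_{i\in B_k}\big(\mu(\Phi_t(P_i))-m_i\big)
\]
depends only on $t_k$ and has the sign of $t_k$. If the recolored area is small enough, its strict signs on the faces $t_k=\pm1$ persist when $P_i$ is replaced by $E_i'$. The resulting $N-1$ functions are continuous in $t$, so they have a common zero by the Poincar\'e--Miranda theorem~\cite{kul97}. For this $t$, put $E_i=\Phi_t(E_i')$ and $p_i=\Phi_t(p_i')$. The $N-1$ equations and the total mass give $\mu(E_i)=m_i$ for all $i$.

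Outside the squares and the recolored set, the travel distance is at most $12\eta(X+1)$. Elsewhere it is at most $12\eta(\max X+1)$. Choosing first the squares and then the recolored set small enough gives the stated bound.
\end{proof}

The next lemma is quoted from~\cite[Definition~1.1 and Theorem~1.2]{cha24}, applied to each component of a planar graph.

\begin{lemma}[Chang et al.]\label{lem_short}
There is a universal integer $\kappa\ge1$ with the following property. For every planar graph and every $\Delta>0$, the vertices can be partitioned into clusters that induce connected subgraphs of diameter at most $\Delta$, so that any two vertices at distance at most $\Delta$ lie in clusters at most $\kappa$ steps apart in the adjacency graph of the clusters.
\end{lemma}

Suppose that the cells are partitioned into subtrees $T_h$ of $G$, rooted at the cells $h$ of a set $H$ of \emph{hubs}. Write $h(v)$ for the hub of the tree containing $v$, and $\delta(v)$ for the depth of $v$ in that tree. A \emph{link} is an edge $e=uv$ of $G$ with $h(u)\ne h(v)$. It is regarded as joining these two hubs and has length $\ell_e=\delta(u)+1+\delta(v)$.

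The following lemma is a form of Steiner point removal in which lengths are measured inside the trees. Its construction follows the scale-by-scale scheme of Filtser~\cite{fil20} and Chang et al.~\cite{cha24}. A proof is included for the form needed here.

\begin{lemma}\label{lem_tree}
There is a universal $A\ge1$ such that, for every nonempty set $H$ of cells, the trees $T_h$ can be chosen with the following properties.\\
1) $\delta(v)\le A\,D(v,H)$ for every cell $v$.\\
2) Any hubs $h,h'$ are joined by a chain of links of total length at most $A\,D(h,h')$.
\end{lemma}

\begin{proof}
Put $\beta=7\kappa$, $\Delta_j=(3\beta)^{j-1}$ and $V_0=H$. In round $j\ge1$, apply Lemma~\ref{lem_short} to $G-V_{j-1}$ at scale $\Delta_j$. The level of a cluster is its number of steps from $V_{j-1}$ through adjacent clusters. Attach each cluster of level at most $2\kappa+1$ by one edge to the preceding level, and span it by a breadth-first tree from the end of that edge. Adding these clusters to $V_{j-1}$ gives $V_j$.

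Round $j$ increases the maximum depth by at most $(2\kappa+1)(\Delta_j+1)\le6\kappa\Delta_j$. Hence $\delta\le\beta\Delta_j$ on $V_j$. If $v\notin V_{j-1}$ and $D(v,H)\le\Delta_j$, follow a shortest path toward $H$ until just before it enters $V_{j-1}$. It ends in a cluster of level one, so the cluster of $v$ has level at most $\kappa+1$. Thus $V_j$ contains all cells within distance $\Delta_j$ of $H$. The process terminates, and $\delta(v)\le3\beta^2D(v,H)$.

Let $L(u,v)$ be the least length of a chain of links from $h(u)$ to $h(v)$. An edge with both ends in $V_j$ has $L\le3\beta\Delta_j$. Suppose that $D(x,H)\le\Delta_j$ and that $x,y$ are within distance $\Delta_j$ in $G-V_{j-1}$. The clusters joining them have level at most $2\kappa+1$, so each lies in $V_j$ and in a single tree. Therefore
\begin{equation}\label{near}
L(x,y)\le3\kappa\beta\Delta_j.
\end{equation}

Now let $2\beta\Delta_{j-1}<D(u,H)\le2\beta\Delta_j$ with $j\ge2$, and let $D(u,v)\le\Delta_{j-1}$. A shortest path from $u$ to $v$ stays farther than $\beta\Delta_{j-1}$ from $H$, so it avoids $V_{j-1}$. Hence $u$ and $v$ are joined by a chain of at most $\kappa+1$ clusters of round $j$. All cells of these clusters are within distance $2\beta\Delta_j+4\kappa\Delta_j\le\Delta_{j+1}$ of $H$, so they lie in $V_{j+1}$. On a cluster attached in round $j$, $L$ vanishes. Any other cluster of the chain avoids $V_j$, and \eqref{near} applies within it at scale $j+1$. Consequently
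\[
L(u,v)\le3\kappa(\kappa+2)\beta\Delta_{j+1}\le C\Delta_{j-1}.
\]

Follow a shortest path from $h$ to $h'$. At a cell $u$ as above, advance $\Delta_{j-1}$ edges, which is possible because $\Delta_{j-1}<D(u,h')$. At a cell with $D(u,H)\le2\beta$, advance one edge, for which $L\le C$ by Claim~1). Summing over the steps proves Claim~2).
\end{proof}

Fix a balanced assignment. Let $z_i$ be a cell containing $p_i$, put $\pi_{iv}=\mu_i(v)$, and define
\[
Q=\Big(\sum_{i,v}\pi_{iv}D(z_i,v)^s\Big)^{1/s}.
\]
For $s=\infty$, take the maximum of $D(z_i,v)$ over $\pi_{iv}>0$. Inequality \eqref{mesh} gives
\begin{equation}\label{disc}
\eta Q\le N^{1/s}(2J_s+C_\Omega\eta).
\end{equation}

Let $F$ be a forest of links on $H$ in which hub $h$ has mass $a_h=\mu(T_h)$, and suppose that each component has integer mass. For $e\in F$, let $g_e\in[0,1/2]$ be the distance to $\mathbb Z$ of the mass on either side of $e$ in its component. Put
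\[
W=\Big(\sum_{e\in F}g_e\ell_e^s\Big)^{1/s}\quad(s<\infty),\qquad W=\max_{e\in F}\ell_e\quad(s=\infty),
\]
with $W=0$ if $F$ has no links.

\begin{lemma}\label{lem_hub}
There are at most $N$ hubs, trees $T_h$ and a forest $F$ of links such that every component of $F$ has integer mass, $a_h\ge7/8$ for every hub, and $\|\delta\|+W\le CQ$.
\end{lemma}

\begin{proof}
The hubs are chosen by the filtering method of facility location~\cite{sta97}. Let $r_i$ be the least radius around $z_i$ that contains at least $7/8$ of the mass $\pi_{i\cdot}$. At least $1/8$ of that mass is at distance $r_i$ or more, so the $\ell^s$ norm of $(r_i)$ is at most $8Q$. Scan the agents by nondecreasing $r_i$, and make $z_i$ a hub if it is farther than $(A+1)r_i$ from all earlier hubs. Then $D(z_i,H)\le(A+1)r_i$ for every $i$. Two selected hubs $z_i,z_j$ are more than $(A+1)\max\{r_i,r_j\}$ apart.

Take the trees of Lemma~\ref{lem_tree}. If $z_i$ was selected and $D(v,z_i)\le r_i$, then $D(z_i,h(v))\le(A+1)r_i$, which forces $h(v)=z_i$. This proves $a_h\ge7/8$.

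For all $i$ and $v$, each of $\delta(v)$, $\delta(z_i)$ and $D(h(v),h(z_i))$ is at most $C(D(z_i,v)+r_i)$. In particular, $\|\delta\|\le CQ$. Send the amount $\pi_{iv}$ from $h(v)$ to $h(z_i)$ along the chain given by Lemma~\ref{lem_tree}. The sum of these flows is a flow $\phi$ whose net outflow at $h$ is $a_h$ minus an integer. Since $\sum\ell_e^s\le(\sum\ell_e)^s$ along each chain,
\[
\sum_e|\phi_e|\ell_e^s\le(CQ)^s.
\]
For $s=\infty$, every link used has length at most $CQ$.

If the support of $\phi$ contains a cycle, possibly formed by two parallel links, add a multiple of a circulation around it. The displayed sum is affine in this multiple until one of the flows vanishes. Thus a link can be removed from the support without increasing the sum. For $s=\infty$, any removal of this kind will do. Repeat until the support is a forest $F$. Summing the net outflows shows that each component has integer mass and that $g_e\le|\phi_e|$. Hence $W\le CQ$.
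\end{proof}

The next two lemmas concern one rooted tree of hubs with integer total mass and with $a_h\ge3/4$ for all $h$. Write $\ell_h$ and $g_h$ for the values on the link from $h$ to its parent. Let $f_h^0\in[-1/2,1/2]$ be congruent modulo one to the mass of the subtree of $h$. Then $|f_h^0|=g_h$, and $f^0$ is zero at the root.

Passing the amount $f^0_h$ from each hub to its parent would leave an integer mass at every hub, but this integer could be zero or negative. The following correction removes the negative values and separates the zeros.

\begin{lemma}\label{lem_count}
There are numbers $f_h\in(-1,1)$, zero at the root, such that
\[
n_h=a_h+\sum_{c\text{ child of }h}f_c-f_h
\]
is a nonnegative integer for every hub, and the following claims hold.\\
1) If $n_h=0$, then $f_h>0$ and $n_c\ge1$ for every child $c$ of $h$.\\
2) For finite $s$, $\sum_h|f_h|\ell_h^s\le9\sum_hg_h\ell_h^s$, with sums over the non-root hubs.
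\end{lemma}

\begin{proof}
At each hub, group the children with $f_c^0<0$ greedily into packets in which $\sum|f_c^0|\in[1/8,5/8)$, leaving a remainder with sum less than $1/8$. In each packet, \emph{raise} one child with the shortest link by setting $f_c=f_c^0+1$. For all other hubs set $f_c=f_c^0$. The numbers $n_h$ are integers. A raised child contributes at most $\ell_c^s$ to the left side of Claim~2), and this is at most eight times the sum of $g\ell^s$ over its packet. Claim~2) follows.

After raising, the values $f_c$ in each packet sum to more than $3/8$. If $h$ has a packet, then $n_h>3/4+3/8-1/8-1=0$. Otherwise $n_h>5/8-f_h$. This is greater than $-1$, and it is positive unless $h$ was raised. Thus $n_h=0$ only if $h$ was raised and has no packet. In that case none of its children was raised, which proves Claim~1).
\end{proof}

Hub $h$ will receive $n_h$ agents. Call it \emph{active} if $n_h\ge1$. Of any two adjacent hubs, at least one is active.

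The links and the trees $T_h$ together form a subtree of $G$. Cut its tour at a point of the root cell. The subtree of each hub $h$ then occupies an interval $I_h$. Algorithm~\ref{alg} colors these intervals from the leaves upward. Adjacency in the algorithm refers to the tour with all colored parts deleted. After $h$ has been processed, the uncolored part of $I_h$ is a \emph{surplus} of mass $f_h$ if $f_h\ge0$. If $f_h<0$, it is an \emph{open block} of mass $1+f_h$, which is assigned to $h$ and will be completed at its parent.

\begin{algorithm}[ht]
\caption{Rotational Sweep with Local Phases}\label{alg}
\begin{algorithmic}[1]
\For{each hub $h$, with children before parents}
\State Call the workload of $T_h$ and the surpluses of its children \emph{free}
\While{a child of $h$ has an open block}
\State Choose an open block adjacent to a maximal free stretch
\State Extend it until its mass is one or the stretch is used up
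\State If its mass is one, give it a new color
\EndWhile
\State Identify the remaining free workload, in order, with $[0,n_h+f_h)$
\If{$f_h<0$}
\State Color the first $n_h-1$ unit intervals as new blocks assigned to $h$
\State Make the rest the open block of $h$
\Else
\State Choose a phase $t_h\in[0,f_h]$
\State Color the unit intervals of $[t_h,t_h+n_h)$ as new blocks assigned to $h$
\State Make the rest the surplus of $h$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each point $x$ of the tour has a \emph{route}. The route starts at the hub of $x$, climbs while $x$ belongs to a surplus, and descends one link if $x$ is added to an open block. It ends at the hub to which the block of $x$ is assigned. Let $R(x)$ be the total length of its links. In the notation of Lemma~\ref{lem_real},
\begin{equation}\label{route}
X\le\delta+R.
\end{equation}

\begin{lemma}\label{lem_phase}
For any phases, Algorithm~\ref{alg} produces a non-crossing coloring with blocks of mass one, and the routes through the link above $h$ have total mass $|f_h|$. Moreover, the following claims hold.\\
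1) For finite $s$, some choice of phases gives $\int R^sd\mu\le13(7s)^s\sum_h|f_h|\ell_h^s$.\\
2) If the subtree of each child of the root has at most $K\ge1$ hubs, some choice of phases gives routes with at most $2\log K+3$ links.
\end{lemma}

\begin{proof}
Throughout the inner loop, the free mass exceeds the total amount missing from the open blocks by $a_h+\sum_cf_c=n_h+f_h$. This is nonnegative by Lemma~\ref{lem_count}. So, while open blocks remain, one of them is adjacent to free workload. Each pass completes a block or uses up a free stretch, and no new stretch is created. The loop therefore ends with free mass $n_h+f_h$. At the root everything is colored, because $f_h=0$ there.

When a block is colored, it is contiguous in the uncolored part of the tour. No later block has a point between two of its points, so the coloring is non-crossing. The link above $h$ is used only by the surplus of $h$ or by the mass that completes its open block. In both cases the mass is $|f_h|$.

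For Claim~1), choose the phases independently and uniformly from $\{0,f_h\}$. At an active hub with $f_h\ge0$, the two possible surpluses are $[n_h,n_h+f_h)$ and $[0,f_h)$. They are disjoint because $f_h<1\le n_h$. A hub with $f_h<0$ has no surplus. Hence, given all earlier choices, a point enters the surplus of an active hub with probability at most $1/2$.

Fix $x$. For a link $e$ on its route, let $k_e$ be the number of later links on the route. If $k_e\ge j\ge1$, then $x$ climbs $e$ and enters the surpluses of the next $j-1$ hubs. At least $\lfloor(j-1)/2\rfloor$ of these are active. Conditional on $e$ being on the route,
\[
\Pr(k_e\ge j)\le2^{1-j/2},\qquad \mathbb E\,2^{k_e/4}\le\sum_{j\ge0}2^{1-j/4}\le13.
\]
Put $M(x)=\sum_e2^{k_e/4}\ell_e^s$, with the sum over the route. Integration over $x$ gives
\[
\mathbb E\int M\,d\mu\le13\sum_h|f_h|\ell_h^s.
\]
The integers $k_e$ on a route are distinct, and $\ell_e\le2^{-k_e/(4s)}M^{1/s}$. Therefore
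\[
R\le\frac{M^{1/s}}{1-2^{-1/(4s)}}\le7sM^{1/s}.
\]
Claim~1) holds in expectation, and hence for some choice of phases.

For Claim~2), use heavy children as in~\cite{sle83}: at each hub, mark one child whose subtree has the most hubs. Let $h$ be active with $f_h\ge0$. What remains of the marked child's surplus is an interval $[\alpha,\alpha')\subset[0,n_h+f_h)$ of length less than one. Choose $t_h=\min\{\alpha,f_h\}$, or any phase if there is no such interval. Then $[\alpha,\alpha')\subset[t_h,t_h+n_h)$, so none of this workload climbs farther.

A route that climbs into and out of an active hub thus arrives from an unmarked child, and the number of hubs in the current subtree at least doubles. A route with $k\ge1$ upward links climbs through $k-1$ consecutive hubs, none of which is the root. Hence $\lfloor(k-1)/2\rfloor\le\log K$. Adding the possible downward link gives the claim.
\end{proof}

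A positive tolerance allows the forest to be cut into pieces with small branches.

\begin{lemma}\label{lem_tol}
Let $0<\epsilon\le1/2$ and $K=\lceil20/\epsilon\rceil$. Links can be deleted from the forest of Lemma~\ref{lem_hub} so that its remaining components $Z$ have the following properties.\\
1) Each $Z$ has a root for which the subtree of every child has at most $K$ hubs.\\
2) There are positive integers $N_Z$ with sum $N$ such that $m_Z=\mu(Z)/N_Z$ satisfies $|m_Z-1|\le\epsilon$ and $m_Z\le8/7$.\\
3) For finite $s$, the remaining links satisfy $\sum_e\ell_e^s\le KW^s$.
\end{lemma}

\begin{proof}
Root each component of $F$. The numbers $\nu_h=a_h+\sum_cf_c^0-f_h^0$ are integers with sum $N$. Let $\theta$ be uniform in $[0,1)$. For the children $c_1,c_2,\dots$ of a hub, put
\[
y_{c_j}=\Big\lfloor\theta+K\sum_{i\le j}f^0_{c_i}\Big\rfloor-\Big\lfloor\theta+K\sum_{i<j}f^0_{c_i}\Big\rfloor,
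\]
and put $y=0$ at the roots. Then $|y_c-Kf_c^0|<1$. The sum of $y_c-Kf_c^0$ over the children of a hub also has absolute value less than one. Consequently
\begin{equation}\label{round}
\Big|a_h-\nu_h-\frac1K\Big(y_h-\sum_cy_c\Big)\Big|\le\frac2K.
\end{equation}
Delete the link above each hub with $y_h=0$. Since $\Pr(y_h\ne0)\le Kg_h$, some $\theta$ gives Claim~3). Later deletions preserve it.

For a resulting component $U$, put $N_U=\sum_{h\in U}\nu_h$. The terms $y$ cancel when \eqref{round} is summed over $U$. Since $a_h\ge7/8$, this gives $|N_U-\mu(U)|\le3\mu(U)/K$.

If $U$ has fewer than $K$ hubs, keep it as one piece. Otherwise, repeatedly detach the subtree of a lowest hub whose remaining subtree has at least $K$ hubs, and take that hub as the root of the new piece. Fewer than $K$ hubs are left at the end. If any are left, join them to the root of the last piece by the original link. Claim~1) now holds, and every piece of a divided component has at least $K$ hubs.

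Round the numbers $N_U\mu(Z)/\mu(U)$ up or down to integers $N_Z$ with sum $N_U$. The rounding error is zero if $U$ is undivided, and otherwise it is at most $1\le8\mu(Z)/(7K)$. Thus
\[
|N_Z-\mu(Z)|\le5\mu(Z)/K\le\epsilon\mu(Z)/4,
\]
which implies Claim~2).
\end{proof}

\begin{theorem}\label{thm_up}
There is a universal constant $C$ with the following property. Let $\Omega$ and $\rho$ be as in Section~\ref{sec:prob}, and let $N\ge2$, $s\in[1,\infty]$ and $\epsilon\in[0,1/2]$. For every balanced assignment of cost $J_s$, there is a confined partition with tolerance $\epsilon$, in general with new agent positions, such that
\[
J_s^c\le C\min\{s,\ \log N,\ \log(1/\epsilon)\}\,J_s.
\]
\end{theorem}

\begin{proof}
Choose $0<\eta\le J_s/C_\Omega$ and take the forest of Lemma~\ref{lem_hub}. In each of three cases, the tours are colored so that $\|R\|\le C\Gamma W$.

If $\Gamma=s$, apply Lemma~\ref{lem_count} and Claim~1) of Lemma~\ref{lem_phase} to each component. All blocks have mass one, and $\|R\|\le7s\cdot117^{1/s}W$.

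If $\Gamma=\log N$, use Claim~2) of Lemma~\ref{lem_phase} instead. Each route has at most $B=2\log N+3$ links. For finite $s$, the inequality $R^s\le B^{s-1}\sum_e\ell_e^s$ along each route and Lemma~\ref{lem_count} give $\|R\|\le9BW$. For $s=\infty$, $\|R\|\le BW$ directly.

If $\Gamma=\log(1/\epsilon)$, take the pieces of Lemma~\ref{lem_tol}. On a piece $Z$, the measure $\mu/m_Z$ has integer total mass $N_Z$ and gives each hub mass at least $49/64>3/4$. Apply Lemma~\ref{lem_count} and Claim~2) of Lemma~\ref{lem_phase} to this measure. This yields $N$ blocks in total, each with workload within $\epsilon$ of one. Each route has at most $B=2\log K+3\le C\Gamma$ links, and each link carries workload less than two. For finite $s$,
\[
\|R\|\le B(2K)^{1/s}W\le B(41/\epsilon)^{1/s}W\le82BW,
\]
because $s\ge\log(1/\epsilon)$. For $s=\infty$, again $\|R\|\le BW$.

Finally, Lemma~\ref{lem_real}, inequality \eqref{route}, Lemma~\ref{lem_hub} and inequality \eqref{disc} give
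\[
N^{1/s}J_s^c\le13\eta\big(\|\delta\|+\|R\|+N^{1/s}\big)\le C\Gamma\eta Q+13\eta N^{1/s}\le C\Gamma N^{1/s}J_s.\qedhere
\]
\end{proof}

The case $s=2$ is the location problem of~\cite{cor04,zf22}, with distance measured along admissible paths.

\begin{coro}
There is a universal constant $C$ such that every instance of Section~\ref{sec:prob} has a confined partition with exactly equal workloads and
\[
\sum_{i=1}^N\int_{E_i}d_{E_i}(p_i,q)^2\rho(q)\,dq\le C\inf\sum_{i=1}^N\int_\Omega d_\Omega(p_i',q)^2\,d\mu_i(q),
\]
where the infimum is over all balanced assignments $(p_i',\mu_i)$.
\end{coro}

\begin{proof}
Apply Theorem~\ref{thm_up} with $s=2$ and $\epsilon=0$ to an assignment with $J_2\le2J_2^*$.
\end{proof}

\begin{remark}
An exactly balanced confined partition is itself a balanced assignment, and $d_{E_i}\ge d_\Omega$. Hence, for $\epsilon=0$, Theorem~\ref{thm_up} turns an assignment within a factor $\alpha$ of $J_s^*$ into a confined partition within a factor $C\Gamma\alpha$ of the best confined partition. Connectivity can thus be ignored during optimization and restored afterwards.
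\end{remark}

\section{Case Studies}\label{sec:cas}

Two families of environments are analyzed here. Both analyses use the fact that the vertices of a finite tree can be listed so that consecutive vertices are at most three edges apart~\cite{sek60}. Such a list is obtained from a depth-first search by recording vertices of even depth on entry and those of odd depth on exit.

\subsection{Branching corridors}

A non-crossing perfect matching of points on a circle pairs odd positions with even positions. The following construction forces a continuous version of this classical parity rule on connected territories.

\begin{theorem}\label{thm_low}
For all $N\ge2$, $s\in[1,\infty]$ and $\epsilon\in[0,1/2]$, there is a simple polygon with uniform density in which every confined partition with tolerance $\epsilon$ satisfies $J_s^c\ge\Gamma J_s^*/6000$. Consequently,
\[
\Gamma/6000\le P(N,s,\epsilon)\le C\,\Gamma.
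\]
\end{theorem}

\begin{proof}
In the rectangle $(0,N)\times(0,1)$, one has $J_s^*\le1$. Discs of radius $1/3$ around $N$ points cover less than half of it, so $J_s^c\ge1/6$. This settles the case $\Gamma\le22$. Assume now that $\Gamma>22$, and put
\[
b=\big\lfloor\log\min\{N,\,2^{-10}/\epsilon\}\big\rfloor,\qquad M=2^{17}N^2b.
\]
Then $b\ge\Gamma/2$, $2^b\le N$ and $2^b\epsilon\le2^{-10}$.

\emph{The polygon.} Number the nodes of a complete binary tree of height $b$ from left to right by $x=1,\dots,2^{b+1}-1$. The level $k$ of $x$ is the exponent of two in $x$. The leaves are the odd nodes, and a node of level $k\ge1$ has children $x\pm2^{k-1}$. With $\sigma=2^{-b-1}$, place node $x$ at $(\sigma x,k)$, at the center of a horizontal rail of length $\sigma2^k$. For $k\ge1$, join the ends of the rail to the children by vertical segments of length one. Thicken all these segments into narrow corridors.

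Below each node, hang from its rail a comb of disjoint rectangular teeth of width $w$, within horizontal distance $\sigma/4$ of the node. Put $\rho=1/(Mw)$. Each comb except the last has $M$ teeth of height $1/2$, and hence mass $1/2$. Choose the thickness of the corridors so that their total mass is $1/(2M)$. The last comb has $4MN^2$ teeth, whose common height is chosen to give it mass $N-2^b+1-1/(2M)$. This height is at most $1/(4N)$. For small $w$ the result is a simple polygon of mass $N$, and the last comb can be kept within travel distance $1/N$ of its node.

\emph{A cheap assignment.} Let $N-2^b$ agents serve one unit each of the last comb. Associate the remaining workload with the nodes, giving each node its comb, its rail and the corridor above it. Every node has mass at least $1/2$, all within distance two of it. Adjacent nodes are also within distance two. List the nodes as described above and cut the listed workload into unit portions. Each portion meets at most three consecutive nodes, so it can be served within distance eight. Hence
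\begin{equation}\label{cheap}
N^{1/s}J_s^*\le9\cdot2^{b/s}.
\end{equation}

\emph{Territories rarely interlace.} Order the teeth from left to right, and the points of each tooth from top to bottom. Let $u(q)$ be the mass preceding $q$, with the corridors placed last. Then $u$ maps $\mu$ to Lebesgue measure on $[0,N)$. Leaves and internal nodes alternate, so a point whose coordinate has fractional part in $(0,1/2)$ lies in a leaf comb. A point with $u>2^b-1$ lies in the last comb or in a corridor. For $q$ in a tooth, let its \emph{cut} be the horizontal segment from $q$ to the left wall of that tooth. The ends of the cuts occur along $\partial\Omega$ in the order given by $u$.

Take a confined partition with tolerance $\epsilon$, and suppose for now that $J_s^c\le b$. Put $m_j=\mu(E_j)\in[1/2,3/2]$. For each $j$, sample $X_j,Y_j$ from $\mu|_{E_j}/m_j$, all independently. Join them in $E_j$ by a path $\gamma_j$ of length at most $d_{E_j}(X_j,Y_j)+1$. A measurable choice is obtained by enumerating the polygonal paths with rational intermediate vertices. Since $J_1^c\le J_s^c\le b$, the expected length of $\gamma_j$ is at most $5Nb$.

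The points whose cuts meet a path of length $l$ have mass at most $\rho wl=l/M$. Thus, for $i\ne j$, the cut of $X_i$ meets $\gamma_j$ with probability at most $10Nb/M$, and the same holds for $Y_i$. Each sample lies in a corridor with probability at most $1/M$, and distinct cuts are almost surely disjoint.

If all four samples lie in teeth and neither path meets a cut of the other pair, the paths extended by their cuts are disjoint curves with ends on $\partial\Omega$. By the Jordan curve theorem, their ends do not alternate. The pairs $\{u(X_i),u(Y_i)\}$ and $\{u(X_j),u(Y_j)\}$ therefore interlace with probability at most $44Nb/M$.

\emph{Every territory reaches the leaves.} Fix $i$, write $X=X_i$ and $Y=Y_i$, and put
\[
A_j=\mu(E_j\cap\{u\le u(Y)\})-\mu(E_j\cap\{u\le u(X)\}),\qquad e_j=\min\{|A_j|,\,m_j-|A_j|\}.
\]
The $A_j$ have a common sign and sum to $u(Y)-u(X)$. Given $X$ and $Y$, the probability of interlacing with pair $j\ne i$ is $2|A_j|(m_j-|A_j|)/m_j^2\ge e_j/2$. Hence
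\[
\mathbb E\sum_{j\ne i}e_j\le88N^2b/M\le2^{-10},
\]
and $\sum_{j\ne i}e_j\le1/32$ except with probability $1/32$.

The distance from $A_j$ to $\mathbb Z$ is at most $e_j+4\epsilon|A_j|$. Indeed, it is at most $e_j$ if $|A_j|\le m_j/2$. Otherwise it is at most $e_j+\epsilon$, and $|A_j|>1/4$.

Let $V(q)=\mu(E_i\cap\{u\le u(q)\})/m_i$. Then $A_i$ differs from $V(Y)-V(X)$ by at most $\epsilon$. The variable $V(Y)$ is uniform on $[0,1]$ and independent of $X$, so
\[
\xi=u(X)-V(X)+V(Y)
\]
is uniform modulo one. If $u(X),u(Y)\le2^b-1$ and $\sum_{j\ne i}e_j\le1/32$, the preceding bounds give
\[
\operatorname{dist}\big(u(Y)-\xi,\ \mathbb Z\big)\le\frac1{32}+4\epsilon(2^b-1)+\epsilon<\frac1{16}.
\]
If also $\xi$ lies in $[1/16,7/16]$ modulo one, then $Y$ is in a leaf comb. Let $\lambda$ be the fraction of the workload of $E_i$ in leaf combs. Each of $u(X),u(Y)$ exceeds $2^b-1$ with probability at most $\lambda+1/M$. Therefore
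\[
\lambda\ge\frac38-\frac1{32}-2\Big(\lambda+\frac1M\Big),
\]
which gives $\lambda\ge1/10$.

\emph{The cost.} Put $k=\lfloor\min\{s,b\}\rfloor\ge\Gamma/2$. The combs of level $k$ have total mass $2^{b-k-1}$ and lie above height $k-3/4$. The leaf combs lie below height zero. Each $p_i$ is therefore at distance at least $k/8$ from all leaf combs or from all combs of level $k$. If $E_i$ has mass $c_i$ in the latter, then at least $\min\{c_i,m_i/10\}\ge c_i/10$ of its workload is at distance at least $k/8$ from $p_i$. Summing over $i$ and using $k\le s$ gives
\[
N^{1/s}J_s^c\ge\frac k8\Big(\frac{2^{b-k}}{20}\Big)^{1/s}\ge\frac{k}{320}\,2^{b/s}.
\]
The final bound also holds if $J_s^c>b$, because $N\ge2^b$. Together with \eqref{cheap}, it yields $J_s^c/J_s^*\ge k/2880\ge\Gamma/6000$. The upper bound on $P$ is Theorem~\ref{thm_up}.
\end{proof}

\begin{remark}
For $s=\infty$ and $\epsilon=0$, the theorem shows that confinement can lengthen the longest trip by a factor of order $\log N$. With a fixed tolerance $\epsilon>0$, Theorem~\ref{thm_up} bounds the loss by $C\log(1/\epsilon)$ for a team of any size.
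\end{remark}

\subsection{A square annulus}\label{sec:ann}

Let $\Omega=(-2,2)^2\setminus[-1,1]^2$ have uniform density, and divide it by straight bars from the origin as in~\cite{zf22}. In any sector, the maximum norm $|q|_\infty$ of a random event has density $2r/3$ on $[1,2]$. This density is at most $4/3$, so the mean distance from any agent position is at least $3/16$. Every sectorial partition therefore has $J_s^c\ge3/16$.

For $N\ge12$, tile $\Omega$ by squares of side $1/\lfloor\sqrt{N/12}\rfloor$. Each has mass at least one. Listing the squares along a spanning tree as above and cutting the workload into unit portions gives $J_s^*=O(N^{-1/2})$. For fixed finite $s$, Theorem~\ref{thm_up} then provides exactly balanced connected territories of cost $O(N^{-1/2})$. Thus the best sectorial partition can be worse than the best confined partition by a factor of order $\sqrt N$.

\section{Conclusions}\label{sec:con}

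For freely placed point agents in polygonal environments, the worst-case price of confining balanced agents to connected territories is of order $\min\{s,\log N,\log(1/\epsilon)\}$. The upper bound holds for each environment and density separately, relative to its own unrestricted balanced optimum. The lower bound comes from a parity obstruction in branching corridors.

The constant in the upper bound is large and has not been optimized. The territories may contain narrow lanes. Algorithm~\ref{alg} is a single pass from the leaves to the root, but the hubs and their forest are built centrally. Finding a distributed feedback law with the same guarantee, treating agents of positive size and allowing unequal prescribed workloads are left for future work.

\end{document}
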